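# Exact Lipschitz Degradation in Bounded-Action Sequential Games by Direct Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an $n$-step hedging game in which the player holds at most $B$ shares and the adversary's returns have second moment at most $h_n^2=e^{c/n}-1$. For a convex nondecreasing loss with Lipschitz constant $L>B$, Chen proved that the value at step $m$ has Lipschitz constant exactly $B+(L-B)(1+h_n)^{n-m}$. We prove this with three elementary inequalities per step. Two compare the adversary's play from different starting prices, and the third evaluates pure drift. The induction uses neither derivatives nor convexity, so the formula holds for every nondecreasing $L$-Lipschitz loss with $g(s)/s\to L$. Chen's premium bounds follow at once. We also give a short proof of his exact identity for the value, under weaker hypotheses.

## 1 Introduction

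Abernethy, Frongillo, and Wibisono [1] showed that the minimax price of an option against a variance-constrained adversary tends to the Black–Scholes price. They asked what happens when the hedger's budget is limited. Chen [4] answered this for a per-step position limit $B<L$. His main result [4, Theorem 5.5] computes the Lipschitz constant of the value function exactly, and shows that it grows like $e^{\sqrt{cn}}$.

The proof in [4] has three stages. It first propagates convexity through the recursion. It then derives monotonicity from the behavior of the value at $0$, using a preliminary Lipschitz bound. Finally, it finds the limit of the right derivative at infinity through an $\varepsilon$-estimate on secant slopes that is uniform over the adversary's laws.

We avoid all three stages by letting the adversary at one price imitate the adversary at another. Copying the *price move* leaves the hedging cost unchanged, which gives monotonicity. Copying the *return* gives a one-sided Lipschitz bound that already has the sharp constant.

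**Contributions.**

1. **A direct proof of the degradation formula** (Theorem 3.1). It covers all the parameters allowed in [4], and some non-convex losses as well.
2. **The premium and the exact value** (Corollary 4.1 and Theorem 4.2). We recover the premium bounds of [4], and we obtain the exact value from a single majorant of the loss.

**Organization.** §2 defines the game, and §3 contains the whole proof of the main theorem. §4 treats the premium, §5 discusses earlier work, and §6 describes the scope of the argument.

## 2 The Game with Bounded Actions

We use the recursion of [4, Definition 5.1].

**Definition 2.1** (Value function). Fix $n\in\mathbb N$, $c>0$, $B>0$, and a loss $g\colon[0,\infty)\to\mathbb R$. Put $h=h_n=\sqrt{e^{c/n}-1}$ and fix $\zeta=\zeta_n\in[h,1)$. A random return $T$ is *admissible* if $|T|\le\zeta$ and $\mathbb E[T^2]\le h^2$. For $s\ge0$, set $V(s,n)=g(s)$ and

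$$V(s,m)=\sup_{T\text{ admissible}}\Big\{\mathbb E\big[V(s+sT,\,m+1)\big]-Bs\,\big|\mathbb E[T]\big|\Big\},\qquad m=n-1,\dots,0. \tag{1}$$

Let $L_m^B(n)$ be the Lipschitz constant of $V(\cdot,m)$.

The penalty in (1) is the player's best expected gain from a position of at most $B$ shares. As in [4], *the* Lipschitz constant of a function means the least one.

An admissible $T$ satisfies $1+T>0$ and, by Cauchy–Schwarz, $|\mathbb E[T]|\le h$. Its multiples $\lambda T$ with $0\le\lambda\le1$ are admissible, and so is the constant $h$.

## 3 Lipschitz Degradation

Say that $f\colon[0,\infty)\to\mathbb R$ *has slope* $\Lambda$ if

$$0\le f(t)-f(s)\le\Lambda(t-s)\quad\text{for }0\le s<t,\qquad\text{and}\qquad\lim_{s\to\infty}\frac{f(s)}{s}=\Lambda.$$

The Lipschitz constant of such an $f$ is exactly $\Lambda$, since the limit rules out a smaller one.

A convex nondecreasing $g$ with Lipschitz constant $L$ has slope $L$. Indeed, $(g(x)-g(0))/x$ increases to some $\ell\le L$. For $s<t<x$, convexity gives $\frac{g(t)-g(s)}{t-s}\le\frac{g(x)-g(s)}{x-s}$. The right side tends to $\ell$ as $x\to\infty$, so $L\le\ell$.

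**Theorem 3.1** (Degradation formula). *Let $g$ have slope $L\ge B$. In particular, $g$ may be any convex nondecreasing function with Lipschitz constant $L>B$. Then for every $m\in\{0,\dots,n\}$, the function $V(\cdot,m)$ has slope*

$$L_m^B(n)=B+(L-B)(1+h)^{n-m}.$$

*Proof.* Suppose $f=V(\cdot,m+1)$ has slope $\Lambda\ge B$. We show that $F=V(\cdot,m)$ has slope $\Lambda'=\Lambda+(\Lambda-B)h$. Since $\Lambda'-B=(\Lambda-B)(1+h)$, the theorem then follows by backward induction.

Write $J(s,T)=\mathbb E[f(s+sT)]-Bs|\mathbb E[T]|$, so that $F(s)=\sup_TJ(s,T)\le f(2s)<\infty$. Fix $0\le s<t$ and an admissible $T$ with mean $a$.

*Same move.* The admissible return $sT/t$ moves the price $t$ by $sT$. The two penalties are therefore equal, and

$$J(t,\,sT/t)-J(s,T)=\mathbb E\big[f(t+sT)-f(s+sT)\big]\ge0. \tag{2}$$

*Same return.* Since $1+T>0$, $\Lambda\ge B$, and $a\le|a|\le h$,

$$J(t,T)-J(s,T)\le\big(\Lambda(1+a)-B|a|\big)(t-s)\le\Lambda'(t-s). \tag{3}$$

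Taking suprema over $T$ in (2) and (3) gives $0\le F(t)-F(s)\le\Lambda'(t-s)$.

*Pure drift.* The choice $T=h$ and the bound just proved give

$$f\big((1+h)s\big)-Bhs\;\le\;F(s)\;\le\;F(0)+\Lambda's. \tag{4}$$

After division by $s$, both outer terms tend to $\Lambda'$ as $s\to\infty$. Hence $F(s)/s\to\Lambda'$. $\square$

## 4 The Premium and the Exact Value

In this section, $g$ is convex and nondecreasing with Lipschitz constant $L>B$, and $\alpha_n=(1+h)^n$. Let $V^\infty$ be the value with unbounded actions, defined by restricting (1) to returns with $\mathbb E[T]=0$. The *premium* is $\Phi_n^B(s)=V(s,0)-V^\infty(s,0)$.

The following corollary gives the bounds of [4, Theorem 6.2]. Its growth rate requires no affine tail.

**Corollary 4.1** (Premium bounds). *For every $s>0$,*

$$g(\alpha_ns)-B(\alpha_n-1)s-V^\infty(s,0)\;\le\;\Phi_n^B(s)\;\le\;(L-B)(\alpha_n-1)s+\big[g(0)+Ls-g(s)\big].$$

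*Both bounds are equalities when $g(x)=Lx$. For fixed $g,B,c,s$, as $n\to\infty$,*

$$\Phi_n^B(s)=(1+o(1))\,(L-B)\,s\,e^{\sqrt{cn}-c/2}.$$

*Proof.* Iterating the left inequality of (4) gives

$$V(s,0)\ge g(\alpha_ns)-B(\alpha_n-1)s, \tag{5}$$

which is the lower bound. Since $V(0,0)=g(0)$, Theorem 3.1 gives

$$V(s,0)\le g(0)+Ls+(L-B)(\alpha_n-1)s.$$

Backward induction gives $g(s)\le V^\infty(s,m)\le g(0)+Ls$, using $T=0$ on the left and $\mathbb E[T]=0$ on the right. The upper bound and the linear case follow.

Finally, $\log\alpha_n=nh-nh^2/2+O(nh^3)=\sqrt{cn}-c/2+o(1)$. Since $g(x)/x\to L$, both bounds divided by $\alpha_ns$ tend to $L-B$. $\square$

We next show that (5) is an equality once $\alpha_ns$ is large enough. If $g(x)=Lx+\beta$ on some half-line $[s^*,\infty)$, we say that $g$ has an *affine tail*, and we put

$$M=g(0)-\beta\ge0,\qquad r=\max\{s^*,\,M/(L-B)\}.$$

**Theorem 4.2** (Exact value). *Let $s>0$ and $z=\alpha_ns$. Then $V(s,0)=g(z)-B(z-s)$ in each of the following cases:*

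(a) *$\zeta=h$ and $g(z)-g(0)\ge Bz$;*

(b) *$\zeta\in[h,1)$ is arbitrary, $g$ has an affine tail, and $z\ge2r$.*

*Proof.* *Reduction to a majorant.* Let $\varphi(x)=g(x)-Bx$. It suffices to find a continuous $u\ge\varphi$ with $u(z)=\varphi(z)$ such that

$$\mathbb E\big[u(x+xT)\big]\le u(x+xh)\qquad\text{for all }x\ge0\text{ and admissible }T. \tag{6}$$

Indeed, $\mathbb E[B(x+xT)]-Bx|\mathbb E[T]|\le Bx$. Backward induction in (1) therefore gives

$$V(x,m)\le Bx+u\big((1+h)^{n-m}x\big).$$

Thus $V(s,0)\le Bs+\varphi(z)$, which matches (5).

*Case (a).* Take $u(x)=\max_{[0,x]}\varphi$. This function is nondecreasing and $T\le h$, so (6) holds. By convexity, $u(z)=\max\{\varphi(0),\varphi(z)\}=\varphi(z)$.

*Case (b).* Take

$$u(x)=\beta+(L-B)\,\frac{x^2+z^2}{2z}\;\ge\;\beta+(L-B)\max\{x,\,z/2\}.$$

Then (6) holds because $\mathbb E[(1+T)^2]\le(1+h)^2$. On $[s^*,\infty)$ we have $\varphi(x)=\beta+(L-B)x\le u(x)$, with equality at $z$. On $[0,s^*]$, convexity gives

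$$\varphi\le\max\{\varphi(0),\varphi(s^*)\}=\beta+(L-B)r\le u.\qquad\square$$

**Remark 4.3** (The piecewise-linear identity). If $g$ has an affine tail and $z\ge r$, then $g(z)-g(0)=Lz-M\ge Bz$. For $\zeta=h$, case (a) then gives

$$V(s,0)=(L-B)(\alpha_n-1)s+Ls+\beta.$$

This is the identity of [4, Theorem 6.4], where the threshold is $z>s^*+M/(L-B)$. Case (a) also gives the exact value for smooth losses, for which [4, Proposition 6.6] gives remainder estimates.

**Remark 4.4** (Wider support). The last sentence of [4, Theorem 6.4] asserts that $\alpha_n$ should be replaced by $(1+\zeta)^n$ when $\zeta>h$. That sentence needs correcting: for $g(x)=Lx$, Corollary 4.1 gives the factor $(1+h)^n$ for every $\zeta$. Case (b) supplies a valid version, with $\alpha_n$ unchanged.

## 5 Related Work

**The bounded-action game.** The game comes from [1], which builds on DeMarzo, Kremer, and Mansour [5]. The recursion (1), the degradation formula, the premium bounds, and the piecewise-linear identity are due to Chen [4], whose proofs are the only earlier ones we know. We keep his backward induction, his drift bound $|\mathbb E[T]|\le h$, and his use of pure drift at large prices.

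Comparison at a common return also appears in [4]. It is used there for martingale returns (Lemma 4.4) and, through the triangle inequality, for a non-sharp bound (Proposition 5.2(d)). The new ingredient here is (2). Once monotonicity is known, only an upper bound on increments is needed, so the penalty keeps its favorable sign in (3).

**Slope bounds for option values.** Lam and Liu [7, Lemma 4.1] show that the Lipschitz constant of a monotone, possibly non-convex payoff is preserved in an adversarial game with unlimited positions. For one-dimensional diffusions, Bergman, Grundy, and Wiener [2] bound the slope of the price by the slopes of the payoff. Hobson [6] compares option prices by coupling. Inequalities (2) and (3) are elementary couplings in this tradition.

**Moment bounds.** Bounding an expectation by a quadratic majorant, as in Theorem 4.2(b), is a classical technique for moment problems. See Scarf [9] and, for moment bounds on options, Lo [8] and Bertsimas and Popescu [3].

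## 6 Discussion and Open Problems

**What the proof uses.** Theorem 3.1 depends only on the properties of admissible returns listed at the end of §2. It therefore remains true if the second-moment constraint is replaced by $\mathbb E[|T|^p]\le h^p$ for any $p\ge1$.

**Scope.** The transport interpretation and the aggregate-budget results of [4] are separate statements. We neither use nor reprove them.

**A remaining question.** We have not optimized the threshold $2r$ in Theorem 4.2(b). For $\zeta>h$, what is the exact range of initial prices at which pure drift is optimal?
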